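\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,array,natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE An Exact Condition for Multiple Equilibria in the\\[1mm] Electronic Mail Game with Secondary Signals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} Grafenhofer and Kuhle (2015) show that the electronic mail game has multiple equilibria if players observe each other's message counts with a sufficiently rare binary error. We give a necessary and sufficient condition for multiplicity that holds at every precision and involves only two cutoffs. It applies to conditionally independent signals, of the same kind for both players, about who is ahead in the exchange. The signal distributions are arbitrary under Rubinstein's protocol, and have monotone likelihood ratios when the first mover is random. For binary errors we solve the condition in closed form and, one tie apart, determine exactly when asymmetric threshold equilibria exist. If messages are rarely lost and the loss from miscoordination is close enough to the gain from coordination, high precision is not needed. With a random first mover, every log-concave error density then yields multiplicity. Under Rubinstein's protocol, so does every signal outside an explicit knife-edge class.}\\
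\textbf{Keywords: Electronic Mail Game, Equilibrium Multiplicity, Secondary Signals, Higher-Order Beliefs}\\

\section{Introduction}

A risky action in a coordination game pays only if the other player is likely to take it too. In the mail game of \citet{Rub89}, no number of confirmations creates this confidence, because a player who hears nothing further thinks it more likely than not that his own last message was lost. \citet{GK15}, henceforth GK, give each player a \emph{secondary signal} about the number of messages that the other has received. Their signal reports the true count with probability $1-\psi$ and overstates it by one with probability $\psi$. Their main result, Proposition 3, constructs infinitely many asymmetric threshold equilibria when $\psi$ is small enough.\footnote{A later version of that paper is \citet{GK16}. Our comparisons and proposition numbers refer to the arXiv text.} This leaves open how precise the signal must be, whether other equilibria take over when these fail, and what happens under other error distributions.

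The present paper answers these questions for both protocols that GK consider: the symmetric one, where the first mover is random and unobserved, and Rubinstein's original. Secondary signals are conditionally independent, of the same kind for both players, and depend only on who is ahead in the exchange. In the symmetric protocol we assume monotone likelihood ratios. In Rubinstein's protocol the distributions are unrestricted. Like Rubinstein and GK, we count equilibria in which the safe action is played in the state where no message is sent. Our main result, Proposition \ref{main}, shows that there is more than one such equilibrium, pure or mixed, if and only if two inequalities in two cutoffs have a solution. In that case there are infinitely many.

We draw three conclusions. First, for GK's signal the boundary between uniqueness and multiplicity has a closed form (Proposition \ref{binary}). In the symmetric protocol, multiplicity holds for \emph{every} $\psi$ if the ratio of the loss from miscoordination to the gain from coordination is at most twice the probability that a message arrives. Second, apart from one tie, asymmetric threshold equilibria exist in exactly two parameter regions (Proposition \ref{asym}). One contains GK's equilibria, and the other carries a new family. Third, precision is inessential when the loss-gain ratio is near one and messages are rarely lost, where the required bounds depend on the signal. In Rubinstein's protocol, uniqueness survives at all parameter values if and only if the signal satisfies an exact balance condition (Proposition \ref{balance}). In the symmetric protocol, no log-concave error density gives uniqueness at all parameter values (Proposition \ref{logc}). Normal errors of any variance thus produce multiplicity in both protocols.

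Our arguments build on known ideas. The link between equilibria and events that are believed whenever they occur is due to \citet{MS89}. \citet{MRS95} and \citet{Mor00} use such events, and their network analogues, to describe when contagion stops. These general criteria range over all sets of types, and our contribution is to reduce them to two cutoffs and to solve the reduced problem. The counting step in our existence proof is a version of the critical path argument of \citet{KM97}. Appendix \ref{AC} uses a potential in the sense of \citet{MSh96}; see \citet{OT20} for the connection between potentials and contagion. The balance condition is in the spirit of \citet{MSY16}, who trace the uniqueness result of \citet{CvD93} to uniform rank beliefs.

Other changes to the mail game also permit coordination. \citet{BS01} make messages voluntary and costly. Closer to our mechanism, \citet{CS12} show that correlation across channels helps players to locate a failure, which supports cutoff equilibria. \citet{GK19} obtain multiplicity from precise private signals about actions.

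Section \ref{model} describes the two protocols, and Section \ref{none} treats the case without secondary signals. Section \ref{results} contains the main result and its consequences. Section \ref{disc} discusses their scope.

\section{Two electronic mail games}\label{model}

The state is $b$ with probability $p\in(0,\frac12)$ and $a$ otherwise. Players 1 and 2 choose between $A$ and $B$, with payoffs
$$\stackrel{\text{\normalsize State $a$}}{\begin{array}{r|cc}
 & A & B \\ \hline
A & M,M & 0,-L\\
B & -L,0 & 0,0
\end{array}} \qquad\qquad
\stackrel{\text{\normalsize State $b$}}{\begin{array}{r|cc}
 & A & B \\ \hline
A & 0,0 & 0,-L\\
B & -L,0 & M,M
\end{array}}$$
where $L>M>0$. In state $a$ nothing is sent. In state $b$ nature informs one player, and the players then exchange automatic confirmations until one is lost. Each message between them is lost with probability $\eps\in(0,1)$. Player $i$ observes the number $T_i$ of messages he received, including nature's. We write
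$$r:=1-\eps,\qquad \rho:=\frac LM>1,\qquad q:=\frac{L}{L+M}>\frac12 .$$
A player who knows that the state is $b$ finds $B$ optimal if and only if he expects $B$ with probability at least $q$, that is, with odds at least $\rho$. In both states $A$ is the best reply to $A$.

It is convenient to replace counts by \emph{positions} $k_i$.
\begin{description}
\item[Protocol S.] Each player is informed first with probability $\frac12$, and neither observes who was. Here $k_i:=T_i$.
\item[Protocol R.] Player 1 is informed first. Here $k_1:=2T_1-1$ and $k_2:=2T_2$.
\end{description}
Let $\Delta_i:=k_j-k_i$, and abbreviate its values $-1,0,1$ by $-,0,+$. In state $b$ we have $T_1+T_2=m$ with probability $\eps r^{m-1}$, for $m\ge1$. Hence a player at any position $k\ge1$ knows that the state is $b$, and his belief about $\Delta_i$ is proportional to
$$(w_-,w_0,w_+)=(1,2r,r^2)\ \text{ in S},\qquad (w_-,w_0,w_+)=(1,0,r)\ \text{ in R}.$$
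In protocol R, all terms with index $\Delta=0$ below are to be omitted.

Equilibrium means Bayesian Nash equilibrium, possibly mixed, and we identify strategies that agree almost surely. An equilibrium is \emph{regular} if both players choose $A$ almost surely in state $a$. Always playing $A$ is a regular equilibrium. We call any other regular equilibrium \emph{coordinating}.

\subsection{No secondary signals}\label{none}

\begin{prop}\label{bench}
Without secondary signals, protocol R has no coordinating equilibrium. Protocol S has one if and only if $\rho\le r(2+r)$.
\end{prop}
\begin{proof}
In a coordinating equilibrium, the lowest position at which $B$ is played is at least 1. There the odds of meeting $B$ are at most $w_0+w_+$, so $\rho\le w_0+w_+$. In R this is impossible, since $r<1$. If it holds in S, let both play $B$ exactly at positions $k\ge2$. Position 2 is willing to do so, and position 1 expects $B$ with probability $r^2/(1+r)^2<q$. All other positions are sure that their action is matched.
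\end{proof}

The first statement is Rubinstein's. The second corrects Proposition 1 of GK, which asserts uniqueness in protocol S for all $L>M$.\footnote{The induction in their Appendix A treats a second mover as certain that the other's count is below his own. With nature's message counted, it is at least his own.}

\section{General information on the other player's information}\label{results}

Player $i$ now also observes a secondary signal $Y_i$ with distribution $F_{\Delta_i}$. Given the state and the history of messages, $Y_1$ and $Y_2$ are independent. Let $f_\Delta$ be the density of $F_\Delta$ with respect to a common measure, and let $\Y$ be the set of realizations at which some $f_\Delta$ is positive. A set is \emph{null} if it has probability zero under every $F_\Delta$. We assume that realizations are ranked by a real index so that likelihood ratios are monotone:
\begin{equation}\label{mlr}
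f_{\Delta'}(y')f_\Delta(y)\ \ge\ f_\Delta(y')f_{\Delta'}(y)\qquad\text{for } y'\ge y,\ \Delta'>\Delta .
\end{equation}
In protocol R this is no restriction, since realizations can be ranked by $f_+/f_-$.

The model includes signals $Z_i=T_j+\xi_i$ with independent, identically distributed errors. In S, take $Y_i=Z_i-T_i$; then (\ref{mlr}) holds if the error has a log-concave density or mass function. In R, take $Y_1=Z_1-T_1+1$ and $Y_2=Z_2-T_2$. GK's \emph{binary errors} have $\xi_i=1$ with probability $\psi$ and $\xi_i=0$ with probability $\varphi:=1-\psi$. We take $\psi\in(0,1)$.

At a position $k\ge1$, the posterior after observing $y$ is
$$\pi_\Delta(y):=\frac{w_\Delta f_\Delta(y)}{w_-f_-(y)+w_0f_0(y)+w_+f_+(y)} .$$
If the opponent plays $B$ at position $l$ exactly on a set $E_l\subseteq\Y$, the probability of meeting $B$ is
$$Q_k(y;E):=\pi_-(y)F_+(E_{k-1})+\pi_0(y)F_0(E_k)+\pi_+(y)F_-(E_{k+1}).$$
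An \emph{upper set} contains, with any $y$, all $y'\ge y$ in $\Y$. It therefore describes a cutoff rule. Two upper sets $(S_0,S_1)$ form a \emph{supporting pair} if $S_0$ is not null and
\begin{align}
\pi_0(y)F_0(S_0)+\pi_+(y)F_-(S_1)&\ge q\qquad\text{for all }y\in S_0,\label{c0}\\
\pi_-(y)F_+(S_0)+\pi_0(y)F_0(S_1)+\pi_+(y)&\ge q\qquad\text{for all }y\in S_1.\label{c1}
\end{align}

\begin{prop}\label{main}
In protocol R with any signal distributions, and in protocol S under (\ref{mlr}), the following are equivalent for all $L>M$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] A coordinating equilibrium exists.
\item[(b)] A supporting pair exists.
\item[(c)] For every $n\ge2$ there is a pure equilibrium with $A$ at all positions below $n$, $B$ at all positions above $n+1$, and cutoff rules at positions $n$ and $n+1$, in which $B$ has positive probability at position $n$.
\end{enumerate}
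In particular, there is either one regular equilibrium or infinitely many.
\end{prop}

The proof uses two lemmas. The first collects standard consequences of (\ref{mlr}); see \citet{Kar68}. The second shows, among other things, that it is enough to check (\ref{c0}) and (\ref{c1}) at the two cutoffs.

\begin{lemma}\label{sc}
(i) Every upper set $S$ has $F_-(S)\le F_0(S)\le F_+(S)$. (ii) If $x_-<q\le x_+$, then $\{y:\sum_\Delta\pi_\Delta(y)x_\Delta\ge q\}$ is an upper set, whatever the value of $x_0$.
\end{lemma}
\begin{proof}
For (i), integrate (\ref{mlr}) over $y'\in S$ and $y\notin S$. For (ii), put $c_\Delta=w_\Delta(x_\Delta-q)$, suppose that $\sum c_\Delta f_\Delta(y)\ge0$, and let $y'\ge y$. If $c_0\ge0$ and $f_-(y)=0$, then (\ref{mlr}) gives $f_-(y')=0$, and we are done. If $c_0\ge0$ and $f_-(y)>0$, let $\theta=f_-(y')/f_-(y)$. If $c_0<0$, then $f_+(y)>0$, and we let $\theta=f_+(y')/f_+(y)$. In the last two cases (\ref{mlr}) gives $c_\Delta f_\Delta(y')\ge\theta c_\Delta f_\Delta(y)$ for each $\Delta$. Summing proves the claim.
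\end{proof}

\begin{lemma}\label{close}
Let $S_0,S_1$ be the smallest upper sets containing $E_0,E_1\subseteq\Y$, and let $S_0$ be non-null. If the inequality in (\ref{c0}) holds on $E_0$ and that in (\ref{c1}) holds on $E_1$, then there is a supporting pair $(S_0,S_1')$ with $F_-(S_1')\ge q$.
\end{lemma}
\begin{proof}
By (\ref{c0}) at a point of $E_0$, either $F_0(S_0)\ge q$ or $F_-(S_1)\ge q$. In the first case put $S_1'=\Y$, and note that $F_+(S_0)\ge q$. Otherwise put $S_1'=S_1$. In both cases $F_-(S_1')\ge q$, and (\ref{c0}) still holds on $E_0$. It extends to $S_0$ by Lemma \ref{sc}(ii). If $F_+(S_0)\ge q$, then (\ref{c1}) holds everywhere, because $F_0(S_1')\ge F_-(S_1')\ge q$. If $F_+(S_0)<q$, then $S_1'=S_1$, and (\ref{c1}) extends from $E_1$ to $S_1$ by Lemma \ref{sc}(ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Clearly (c) implies (a).

\emph{(a) implies (b).} For $k\ge0$, let $E_k$ be the set of realizations at which some player in position $k$ chooses $B$ with positive probability, and let $E_{-1}=\emptyset$. After discarding sets that have probability zero at the position concerned, $B$ is optimal for that player at each $y\in E_k$. By regularity we may also assume that each $y\in E_0$ has $f_+(y)>0$ and has density zero in state $a$. The latter means $f_-(y)=0$ in R and $f_0(y)=0$ in S. In S it follows that $f_-(y)=0$ as well, since otherwise (\ref{mlr}) would make $f_0$ vanish on both sides of $y$. A player at position 0 who observes $y\in E_0$ thus knows that the state is $b$, and his belief agrees with $\pi(y)$, as $\pi_+(y)=1$.

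Hence $Q_k(y;E)\ge q$ for all $k\ge0$ and $y\in E_k$. Let $m$ be the lowest position at which $E_m$ is not null. Then $F_+(E_{m-1})=0$, so the sets $E_m,E_{m+1}$ satisfy the hypotheses of Lemma \ref{close}.

\emph{(b) implies (c).} By Lemma \ref{close} we may assume $F_-(S_1)\ge q$. For a large integer $N$, put $E^0_k=\emptyset$ for $k<N$, $E^0_N=S_0$, $E^0_{N+1}=S_1$, and $E^0_k=\Y$ for $k\ge N+2$. Keep positions $k\le0$ empty, and define
$$E^{t+1}_k:=\{y:Q_k(y;E^t)\ge q\}\qquad(k\ge1,\ t\ge0).$$
\begin{enumerate}
\item \emph{The iteration converges.} We have $E^0_k\subseteq E^1_k$ by (\ref{c0}), (\ref{c1}) and $F_+(S_1)\ge q$. Since $Q_k$ is monotone in $E$, the sets increase to limits $E_k$. By monotone convergence, $Q_k(y;E)\ge q$ on $E_k$ and $Q_k(y;E)\le q$ off $E_k$. Thus $E$ prescribes best replies at all positions $k\ge1$.

\item \emph{The iteration preserves cutoff rules.} We claim that all $E^t_k$ are upper sets and that
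\begin{equation}\label{inv}
E^t_k\ne\emptyset\quad\Longrightarrow\quad F_-(E^t_{k+1})\ge q .
\end{equation}
Both claims hold for $t=0$. Assume them for $t$, and fix $k\ge1$.
\begin{enumerate}
\item If $F_-(E^t_{k+1})<q$, then (\ref{inv}), used twice, shows that $E^t_k$ and $E^t_{k-1}$ are empty. Hence $E^{t+1}_k$ is empty.
\item If $F_-(E^t_{k+1})\ge q$, then (\ref{inv}) persists at $k$. When $F_+(E^t_{k-1})<q$, the set $E^{t+1}_k$ is upper by Lemma \ref{sc}(ii). Otherwise $E^t_{k-1}\neq\emptyset$, so $F_0(E^t_k)\ge F_-(E^t_k)\ge q$ and $E^{t+1}_k=\Y$.
\end{enumerate}

\item \emph{Action $B$ does not reach position 1.} Let $\tau_i\le\infty$ be the first $t$ with $Y_i\in E^t_{k_i}$. Whenever $1\le\tau_i<\infty$, player $i$ assigns probability at least $q$ to $\tau_j<\tau_i$. Put $\Sigma=\sum_iP(\tau_i<\infty)$ and $\Sigma_0=\sum_iP(\tau_i=0)$. Then
$$q(\Sigma-\Sigma_0)\le\sum_iP(\tau_j<\tau_i<\infty)\le P(\tau_1<\infty,\ \tau_2<\infty)\le\tfrac12\Sigma .$$
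Hence $\Sigma\le2q\Sigma_0/(2q-1)$, which tends to zero as $N\to\infty$. If $E_1\ne\emptyset$, however, (\ref{inv}) gives $\Sigma\ge q\,P(\{k_1,k_2\}=\{1,2\})$, a positive bound that does not depend on $N$. So $E_1=\emptyset$ for large $N$. Players at positions $k\le0$ then meet $A$ for sure, and $E$ is a regular equilibrium.

\item \emph{The equilibrium can be shifted.} Let $m\ge2$ be the lowest position at which $E_m$ is not null. By (\ref{inv}), there is a finite $t$ with $F_-(E^t_k)\ge q$ for all $k>m$. Lemma \ref{sc}(i) then gives $E_k=\Y$ for all $k\ge m+2$. Posteriors are the same at all positions $k\ge1$, so the profile remains an equilibrium when it is shifted to start at any $n\ge2$ in place of $m$.\qedhere
\end{enumerate}
\end{proof}

The reduction to two positions has a simple reason. The first player who chooses $B$ can rely only on opponents who are level with him or ahead of him. One of these groups must therefore play $B$ with probability at least $q$. Under a cutoff rule, that group plays $B$ at least as often when it is behind, because its signals are then higher. This is enough to support $B$ at every later position.

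We now solve the condition for GK's signal.

\begin{prop}\label{binary}
With binary errors, a coordinating equilibrium exists if and only if
$$\frac LM\le\max\Big\{\frac{2r\varphi}{\psi},\ \frac\psi\varphi+\frac r{2\psi}\Big\}\quad\text{in S},\qquad\quad
\frac LM\le\max\Big\{\frac{r\varphi}{\psi},\ \frac\psi\varphi\Big\}\quad\text{in R}.$$
In particular, if $L/M\le2r$, protocol S has infinitely many regular equilibria for every $\psi\in(0,1)$.
\end{prop}
\begin{proof}
In S we have $\Y=\{-1,0,1,2\}$, with $F_-=(\varphi,\psi,0,0)$, $F_0=(0,\varphi,\psi,0)$ and $F_+=(0,0,\varphi,\psi)$. Put
\begin{equation}\label{mk}
\mu:=\pi_0(0)=\frac{2r\varphi}{\psi+2r\varphi},\qquad \kappa:=\pi_+(1)=\frac{r\varphi}{2\psi+r\varphi}<\mu .
\end{equation}
In R we have $\Y=\{0,1,2\}$, with $F_-=(\varphi,\psi,0)$ and $F_+=(0,\varphi,\psi)$. In both protocols the lowest realization has $\pi_-=1$, so it cannot belong to $S_0$.

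Suppose that $S_0=\{2\}$. If $S_1=\Y$, then (\ref{c1}) requires $\psi\ge q$. If $S_1\neq\Y$, then $F_-(S_1)\le\psi$, and (\ref{c0}) requires the same. Conversely, $\psi\ge q$ makes $(\{2\},\Y)$ a supporting pair. This case gives $\rho\le\psi/\varphi$.

In all other cases $F_+(S_0)=1$. Then $S_1=\Y$ satisfies (\ref{c1}) and is the most favorable choice in (\ref{c0}). By Lemma \ref{close}, only the lowest element of $S_0$ needs to be checked. In S, the set $\{0,1,2\}$ works if and only if $\mu\ge q$, and $\{1,2\}$ works if and only if $(1-\kappa)\psi+\kappa\ge q$. In R, the set $\{1,2\}$ works if and only if $r\varphi/(\psi+r\varphi)\ge q$. Passing to odds gives the stated bounds.

With $x=\psi/\varphi$, the bound for S is $\max\{2r/x,\ x+r/2+r/(2x)\}$. The first term is at least $2r$ for $x\le1$, and the second is at least $2r$ for $x\ge1$.
\end{proof}

The first term in the bound for S comes from the symmetric profile in GK's Proposition 4, and the second from a stricter cutoff. Beyond the larger of the two, no asymmetric, non-monotone or mixed profile is a coordinating equilibrium.

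The next result turns GK's main proposition itself into an equivalence. A \emph{threshold equilibrium} is a pure regular equilibrium in which raising $T_i$ or $Z_i$ never makes a player switch from $B$ to $A$. It is \emph{asymmetric} if the two strategies differ.

\begin{prop}\label{asym}
Consider protocol S with binary errors and $L/M\ne\psi/\varphi$. An asymmetric threshold equilibrium exists if and only if
$$\text{(i)}\quad\frac LM\le\frac{r\varphi}{2\psi}\qquad\text{or}\qquad\text{(ii)}\quad\frac{2r\varphi}{\psi}\le\frac LM<\frac\psi\varphi .$$
For every $n\ge1$, the following profile is then an equilibrium, as is the profile with roles exchanged. Player 1 plays $B$ if and only if $T_1\ge n+1$. Under (i), player 2 plays $B$ if and only if $T_2\ge n$ and $Z_2\ge n+1$. Under (ii), he plays $B$ if and only if $T_2\ge n+2$ or $Z_2\ge n+2$.
\end{prop}
\begin{proof}See Appendix \ref{AA}.\end{proof}

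The equilibria under (i) are those of GK, and their exact range is $\psi\le rM/(2L+rM)$.\footnote{The bound $\psi_2$ in GK's proof has a minus sign in the denominator where a plus sign is needed. This does not affect their proposition.} By Proposition \ref{binary}, multiplicity persists up to a loss-gain ratio at least four times the bound in (i). Under (ii), player 2 waits until one of his two signals proves that player 1 has reached his threshold.

We turn to signals of low precision, beginning with protocol R. Let $\lambda=f_+/f_-\in[0,\infty]$, and let $d$ be the total variation distance between $F_+$ and $F_-$. For $v,s\in(0,1)$ put
$$G(v):=F_+(\lambda>1/v),\qquad H(s):=F_-(\lambda<s).$$
These are the chances of receiving evidence of a given strength that correctly points to delivery and to loss, respectively. Define two subsets of the open unit square,
$$X:=\{(v,s):s<1-2G(v)\},\qquad X':=\{(v,s):v<1-2H(s)\}.$$
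We call the signal \emph{balanced} if $G\le\frac12$, $H\le\frac12$, and $X=X'$ up to a set of area zero. The last requirement says that $1-2G$ and $1-2H$ are generalized inverses of each other.

\begin{prop}\label{balance}
Consider protocol R with arbitrary $F_-$ and $F_+$.
\begin{enumerate}
\item[(i)] If the signal is balanced, the regular equilibrium is unique for all $L>M$ and all $\eps\in(0,1)$.
\item[(ii)] Otherwise there are $\bar\rho>1$ and $\bar\eps>0$ such that infinitely many regular equilibria exist whenever $L/M\le\bar\rho$ and $\eps\le\bar\eps$.
\item[(iii)] A balanced signal has $F_+(\lambda=1)\ge d$. Hence (ii) applies whenever $\lambda\ne1$ almost surely.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{AB}.\end{proof}

To illustrate, let a player learn $\Delta_i$ with probability $\alpha$ and learn nothing otherwise. Then $G=H=\alpha$, and the signal is balanced exactly when $\alpha=0$ or $\alpha=\frac12$. The first value gives Rubinstein's game, and the second is equivalent to binary errors with $\psi=\frac12$. Thus the signal with $\alpha=\frac12$ always gives uniqueness, although each less informative signal with $0<\alpha<\frac12$ can give multiplicity. In the symmetric protocol, log-concave errors admit no such exception.

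\begin{prop}\label{logc}
Consider protocol S with $Z_i=T_j+\xi_i$, where the errors have a log-concave density on $\mathbb R$. There are $\bar\rho>1$ and $\bar\eps>0$, depending on the density, such that infinitely many regular equilibria exist whenever $L/M\le\bar\rho$ and $\eps\le\bar\eps$.
\end{prop}
\begin{proof}See Appendix \ref{AC}.\end{proof}

\section{Discussion}\label{disc}

Whether secondary signals stop the unraveling in the mail game is decided at two adjacent positions. High precision is one way to satisfy the two resulting inequalities, but it is not necessary, and more information does not always help. Under Rubinstein's protocol, the selection of $A$ for all $L>M$ and all $\eps$ fails for every secondary signal in our class that almost surely moves the posterior, however slightly.

The results have limits. Propositions \ref{balance}(ii) and \ref{logc} concern small $\eps$ and loss-gain ratios near one. Some bound on that ratio is unavoidable, since by Proposition \ref{binary} any fixed binary error gives uniqueness once $L/M$ is large. In the symmetric protocol, our reduction to two cutoffs relies on monotone likelihood ratios. We have not treated signals that are correlated across players or whose quality changes in the course of the exchange.

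\appendix

\section{Proof of Proposition \ref{asym}}\label{AA}

In the notation of (\ref{mk}), condition (i) is $\kappa\ge q$, condition (ii) is $\mu\le q<\psi$, and the excluded tie is $\psi=q$. Name the types $(T_i,Z_i)$ as follows, for $t\ge0$:
$$\alpha_{t+1}=(t+1,t),\qquad\beta_t=(t,t),\qquad\gamma_t=(t,t+1),\qquad\delta_t=(t,t+2).$$
Types $\beta_0$ and $\gamma_0$ occur in state $a$ and so play $A$. All other types know that the state is $b$. Let a primed symbol equal 1 if that type of the opponent plays $B$, and 0 otherwise. The probabilities of meeting $B$ are
$$\begin{array}{lll}
\alpha_{t+1}:&\varphi\gamma_t'+\psi\delta_t'&(t\ge0),\\
\beta_t:&(1-\mu)(\varphi\gamma'_{t-1}+\psi\delta'_{t-1})+\mu(\varphi\beta_t'+\psi\gamma_t')&(t\ge1),\\
\gamma_t:&(1-\kappa)(\varphi\beta_t'+\psi\gamma_t')+\kappa(\varphi\alpha'_{t+1}+\psi\beta'_{t+1})&(t\ge1),\\
\delta_t:&\varphi\alpha'_{t+1}+\psi\beta'_{t+1}&(t\ge0).
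\end{array}$$

\emph{Necessity.} Take a threshold equilibrium.
\begin{enumerate}
\item Suppose that at some $\gamma_t$ player $i$ chooses $B$ and player $j$ chooses $A$. Then $j$ also chooses $A$ at $\beta_t$. So $i$'s type $\gamma_t$ meets $B$ with probability at most $\kappa$, and (i) holds.
\item Suppose that at some $\beta_t$ player $i$ chooses $B$ and player $j$ chooses $A$. Then $i$ chooses $B$ at $\gamma_t$, so $j$'s type $\beta_t$ meets $B$ with probability at least $\mu$. Also $j$ chooses $A$ at $\gamma_{t-1}$, so $i$'s type $\beta_t$ meets $B$ with probability at most $\psi$. Hence $\mu\le q\le\psi$, and (ii) holds.
\item Suppose that the strategies agree at every $\beta_t$ and $\gamma_t$, and fix $t\ge0$.
\begin{enumerate}
\item If $\gamma_t$ plays $B$, so does $\delta_t$ by monotonicity, and then so does $\alpha_{t+1}$.
\item If $\beta_{t+1}$ plays $A$, so does $\alpha_{t+1}$ by monotonicity, and then so does $\delta_t$.
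\item Otherwise $\alpha_{t+1}$ and $\delta_t$ meet $B$ with probabilities $\psi\delta_t'$ and $\varphi\alpha'_{t+1}+\psi$. If $\psi<q$, both players choose $A$ at $\alpha_{t+1}$ and hence at $\delta_t$. If $\psi>q$, both choose $B$ at $\delta_t$ and hence at $\alpha_{t+1}$.
\end{enumerate}
The equilibrium is therefore symmetric.
\end{enumerate}

\emph{Sufficiency.} Under (i) we have $\psi<\frac13$. If $T_1\ge n+1$, player 1 is sure to meet $B$. If $T_1=n$, he meets $B$ with probability at most $\psi<q$, and if $T_1<n$ he is sure to meet $A$. Player 2 is sure that his action is matched, except at $\gamma_n$ and $\beta_{n+1}$. There he plays $B$ and meets $B$ with probabilities $\kappa\ge q$ and $\mu>q$.

Under (ii), if $T_1\ge n+1$, player 1 meets $B$ with probability at least $\psi>q$. If $T_1\le n$, he is sure to meet $A$. Player 2 is again sure that his action is matched, except at $\gamma_n$ and $\beta_{n+1}$. There he now plays $A$, which is optimal since $\kappa<\mu\le q$.\qed

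\section{Proof of Proposition \ref{balance}}\label{AB}

Supporting pairs, and Lemmas \ref{sc} and \ref{close}, make sense for the limiting weights with $r=1$. Call a pair \emph{strict} if it is supporting at $r=1$ for some $\bar q\in(\frac12,1)$. In either protocol, each $\pi_\Delta(y)$ is at least $r^2$ times its value at $r=1$. A strict pair is therefore supporting whenever $q\le r^2\bar q$. By Proposition \ref{main}, it yields infinitely many regular equilibria for all $\eps$ near zero and all $L/M$ near one.

In protocol R, the left sides of (\ref{c0}) and (\ref{c1}) are nondecreasing in $r$, so every supporting pair is also supporting at $r=1$. Write $x=F_+(S_0)$ and $z=F_-(S_1)$. At $r=1$ we have $\pi_+=\lambda/(1+\lambda)$, and the two conditions become
\begin{equation}\label{R1}
\frac1\lambda\le v_0:=\frac{z-q}{q}\quad\text{on }S_0,\qquad\quad\lambda\ge s_0:=\frac{q-x}{1-q}\quad\text{on }S_1 .
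\end{equation}

(i) Suppose that the signal is balanced and that a supporting pair exists. Since $q>\frac12$, we have $0\le v_0<2z-1\le1$. Thus $\lambda>1$ on the non-null set $S_0$, and $x>0$. By (\ref{R1}), $G(v)\ge x$ for $v\in(v_0,1)$, so $x\le\frac12$. Likewise $H(s)\le1-z$ for $s\le s_0$. Moreover,
$$s_0-(1-2x)=\frac{(2q-1)(1-x)}{1-q}>0 .$$
The rectangle $(v_0,\,2z-1)\times(1-2x,\,\min\{s_0,1\})$ therefore has positive area and lies in the unit square. Its points satisfy $v<1-2H(s)$ and $s>1-2G(v)$, so it lies in $X'\setminus X$. This contradicts balance.

(ii) We construct a strict pair. If $G(v)>\frac12$ for some $v\in(0,1)$, take $S_0=\{\lambda>1/v\}$ and $S_1=\Y$. At $r=1$, the left sides of (\ref{c0}) and (\ref{c1}) are at least $1/(1+v)$ and $G(v)$, and both exceed $\frac12$.

Now let $G\le\frac12$. By Fubini's theorem,
$$\int_0^1G(v)\,dv=\int(f_+-f_-)^+=d=\int(f_--f_+)^+=\int_0^1H(s)\,ds .$$
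So $X$ has area $1-2d$, while $X'$ has area $\int_0^1(1-2H)^+\ge1-2d$. Since $H$ is nondecreasing, the inequality is strict unless $H\le\frac12$. As the signal is not balanced, it follows in either case that $X'\setminus X$ has positive area. The graph of $1-2G$ has area zero, so some $(v,s)\in(0,1)^2$ satisfies
$$v<1-2H(s),\qquad s>1-2G(v).$$
Take $S_0=\{\lambda>1/v\}$ and $S_1=\{\lambda\ge s\}$. Then $S_0$ is not null, because $G(v)>0$. At $r=1$, the left sides of (\ref{c0}) and (\ref{c1}) are at least
$$\frac{1-H(s)}{1+v}>\frac12\qquad\text{and}\qquad\frac{s+G(v)}{1+s}>\frac12 .$$

(iii) Letting $v,s\to1$, balance gives $F_+(\lambda>1)\le\frac12$ and $F_-(\lambda<1)\le\frac12$. Since $F_+(\lambda<1)=F_-(\lambda<1)-d$, we obtain $F_+(\lambda=1)\ge d$. If $\lambda\ne1$ almost surely, then $d>0$ and this inequality fails.\qed

\section{Proof of Proposition \ref{logc}}\label{AC}

By the first paragraph of Appendix \ref{AB}, it is enough to find a strict pair. Set $r=1$ and suppose that there is none.

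Let $\Phi$ be the distribution function of the error. Its median is unique, and we translate the error so that the median is 0. A log-concave density has log-concave $\Phi$ and $1-\Phi$ \citep{BB05}. The probabilities of exceeding a cutoff $y\in[-\infty,\infty]$ under $F_-$, $F_0$ and $F_+$ are
$$D(y)=1-\Phi(y+1),\qquad C(y)=1-\Phi(y),\qquad U(y)=1-\Phi(y-1).$$
For cutoffs $y_0,y_1$, the left sides of (\ref{c0}) at $y_0$ and of (\ref{c1}) at $y_1$ are
\begin{align*}
h_0(y_0,y_1)&=\pi_0(y_0)C(y_0)+\pi_+(y_0)D(y_1)&&(y_0\in\Y),\\
h_1(y_0,y_1)&=\pi_-(y_1)U(y_0)+\pi_0(y_1)C(y_1)+\pi_+(y_1)&&(y_1\in\Y).
\end{align*}
Put $J=2C(1-C)$ and $g=f_-+2f_0+f_+$. The function
$$W(y_0,y_1):=D(y_0)+J(y_0)+U(y_0)+D(y_1)-2U(y_0)D(y_1)+J(y_1)+1-U(y_1)$$
measures the miscoordination caused by the two cutoffs. It is continuous on $[-\infty,\infty]^2$ and absolutely continuous in each variable. Differentiating gives, almost everywhere,
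$$\frac{\partial W}{\partial y_k}=g(y_k)\,(2h_k-1),\qquad k=0,1,$$
where the right side is zero if $g(y_k)=0$. Finally, let
$$K(y):=W(y,-\infty)=W(\infty,y)=D(y)+J(y)+1-U(y).$$
Then $K'=g\,(2h-1)$ almost everywhere, where $h:=\pi_0C+\pi_+$.

\begin{enumerate}
\item \emph{We have $h(y)\le\frac12$ for all $y<1$ in $\Y$.} For such $y$ we have $U(y)>\frac12$. If also $h(y)>\frac12$, Lemma \ref{close} with $E_0=\{y\}$ and $E_1=\Y$ would give a strict pair. It follows that $K$ is nonincreasing on $(-\infty,1]$.

\item \emph{We have $K(1)\ge K(-1)$.} Otherwise choose $\eta>0$ so small that
$$V(y_0,y_1):=W(y_0,y_1)+\eta\sum_{k=0,1}(D+2C+U)(y_k)$$
satisfies $V(1,-\infty)<V(\infty,-1)$. Note that $\partial V/\partial y_k=g(y_k)(2h_k-1-\eta)$. Among the minimizers of $V$ on the compact box $[1,\infty]\times[-\infty,-1]$, choose one, $(y_0,y_1)$, that is maximal in the coordinatewise order.

On the edge where the second coordinate is $-1$ we have $h_0\le\frac12$, because $C\le\frac12$ on $[1,\infty]$ and $D(-1)=\frac12$. So $V\ge V(\infty,-1)$ on this edge, and hence $y_1<-1$. By maximality, every small increase in $y_1$ strictly raises $V$. Thus every right neighborhood of $y_1$ contains points $y_1'\in\Y$ with $h_1(y_0,y_1')>(1+\eta)/2$.

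If $y_0=\infty$, this contradicts step 1, since $h_1(\infty,\cdot)=h$. If $y_0<\infty$, the same reasoning shows that every right neighborhood of $y_0$ contains a set of positive measure of points $y_0'\in\Y$ with $h_0(y_0',y_1)>(1+\eta)/2$. Since $D$ and $U$ are continuous, we can choose $y_0'$ and $y_1'$ so that $h_0(y_0',y_1')>\frac12$, $h_1(y_0',y_1')>\frac12$, and $\Y\cap[y_0',\infty)$ is not null. Lemma \ref{close}, applied to $\{y_0'\}$ and $\{y_1'\}$, then gives a strict pair. This is again a contradiction.

\item By steps 1 and 2, $K$ is constant on $[-1,1]$. \emph{This is incompatible with log-concavity.} Put $u=1-\Phi(1)$ and $u'=\Phi(-1)$. Log-concavity gives $1-\Phi(2)\le2u^2$ and $\Phi(-2)\le2u'^2$. Hence
\begin{align*}
K(0)&=\tfrac12+u+u',\\
K(1)&=\tfrac12+2u(1-u)+1-\Phi(2)\le\tfrac12+2u,\\
K(-1)&=\tfrac12+2u'(1-u')+\Phi(-2)\le\tfrac12+2u' .
\end{align*}
Constancy forces $u=u'$ and equality in both bounds. If $u>0$, then $\log(1-\Phi)$ is affine on $[0,2]$ and $\log\Phi$ is affine on $[-2,0]$. With $\theta=2u$, we obtain for $y\in[0,1]$ that
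$$1-\Phi(y+1)=\theta\,(1-\Phi(y)),\qquad\Phi(y-2)=\theta\,\Phi(y-1).$$
These identities hold trivially if $u=0$. Write $t=1-\Phi(y)$ and $s=\Phi(y-1)$. The equations $K(y)=K(0)=K(y-1)$ become
$$s+\theta t+2t(1-t)=\tfrac12+\theta=t+\theta s+2s(1-s).$$
Solving the first for $s$ and substituting into the second gives a polynomial equation of degree four in $t$. So $t$ takes at most four values as $y$ ranges over $[0,1]$. But $t$ moves continuously from $\frac12$ to $u<\frac12$.
\end{enumerate}
This contradiction shows that a strict pair exists.\qed

\end{document}
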